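# The Reach of the Continuation Approach for Quasi-variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines which quasi-variational inequalities can be proved uniquely solvable by Dreves's continuation theorem, starting from a variational inequality. We consider continuously differentiable problems in $\mathbb R^n$ with convex constraints, a bounded feasible set on which LICQ holds, and a unique, nonsingular KKT point. Arbitrary nonlinear families are allowed. For $n\ge4$ we prove that a suitable family exists if and only if the problem has degree one and certain signed counts of its vertices are nonnegative. For $n=2,3$ these conditions are necessary but not sufficient. We also give an affine planar problem with the identity operator that no family reaches, however its constraints are written. Within the class above, we obtain a determinant test for affine constraints and show that, for $n\ge4$, every problem with a contractive projection is reached. If LICQ is relaxed to the Slater condition, the degree is the only obstruction.

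**Keywords** Quasi-variational inequalities · Uniqueness · Continuation approach · Constraint qualification · Topological degree

**Mathematics Subject Classification (2020)** 47J20 · 49J40 · 55M25 · 90C33

## 1 Introduction

We study quasi-variational inequalities (QVIs) in dimension $n\ge2$. Given $F:\mathbb R^n\to\mathbb R^n$, $g:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ and $K(x):=\{y\mid g(y,x)\le0\}$, the task is to find $x\in K(x)$ with
$$\langle F(x),y-x\rangle\ge0\quad\forall y\in K(x).\tag{1}$$
If $g$ does not depend on $x$, this is a variational inequality (VI).

The uniqueness theorems of Noor and Oettli [11] and Nesterov and Scrimali [10] combine strong monotonicity of $F$ with the projection estimate
$$\|P_{K(x)}[z]-P_{K(x')}[z]\|\le\alpha\|x-x'\|\quad\forall x,x',z\tag{2}$$
for a sufficiently small $\alpha<1$. See [14] for refinements in the moving-set case. Dreves [4] replaced (2) by a continuation argument. To state it, put
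$$h(x):=g(x,x),\qquad a(x):=\nabla_yg(x,x)\in\mathbb R^{n\times m},\qquad X:=\{x\mid h(x)\le0\}.$$

**Assumption 1**

(a) *$F$, $g$ and $\nabla_yg$ are continuously differentiable, and every $g_i(\cdot,x)$ is convex.*

(b) *The feasible set $X$ is bounded.*

(c) *LICQ holds: for each $x\in X$, the columns $a_i(x)$ with $h_i(x)=0$ are linearly independent.*

We call such a problem *admissible*. By [5, Theorem 1] its solutions correspond to its KKT points, which are the zeros of
$$\Psi(x,\lambda):=\begin{pmatrix}F(x)+a(x)\lambda\\ \big(\phi(\lambda_i,-h_i(x))\big)_{i=1}^m\end{pmatrix},\qquad\phi(r,s):=\sqrt{r^2+s^2}-r-s.$$
A KKT point, or the corresponding solution, is *regular* if all matrices in Clarke's generalized Jacobian $\partial\Psi$ are nonsingular there.

A family QVI($t$), $t\in[0,1]$, of admissible problems is *admissible* if the differentiability in (a) holds jointly with $t$ and the union of the feasible sets is bounded. It is a *continuation* if, in addition, all KKT points of all its members are regular. From [4, Theorem 2] we have the following result.

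**Theorem 1** *If QVI(0) in a continuation has a unique solution, then so does every QVI($t$).*

We call a problem *reachable* if it is QVI(1) in a continuation whose QVI(0) is a uniquely solvable VI. The family may be chosen freely, so one might expect any reasonable problem with a unique regular solution to be reachable. This is false.

*Example 1* Let $n=2$ and $F(x)=x$, and let $K(x)$ be given by
$$-3\le y_1\le3,\qquad y_2\ge-1,\qquad y_2+2k(y_1-2x_1)\le k^2+36\quad(k=-3,\dots,3).$$
The set $X$ is a decagon, whose $k$-th upper edge lies over $|x_1+k|\le\frac12$, and Assumption 1 holds. Since $0\in K(x)$ for all $x\in X$, the only solution is $0$. It is strictly feasible and regular. We will see that this problem is not reachable, whichever function $g$ is used to describe $K$.

In the present paper we identify the obstruction, a list of signed vertex counts. Our main result is that for $n\ge4$ these counts and the degree decide reachability completely. In [4] only continuity in $t$ is required. Our obstructions need only joint continuity of $F$, $h$ and $a$, while the families we construct are continuously differentiable.

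We know of no earlier converse of Theorem 1. Index methods such as [12] rest on a single integer, the degree. In parametric optimization, a constraint qualification that holds for all parameters fixes the topology of a compact feasible set [6]. Related rigidity results appear in [8], and generic failures of LICQ are classified in [9]. For QVIs, however, $a$ is unrelated to the derivative of $h$, and $X$ can change its topology along a continuation. Our vertex counts resemble the weights of a multi-fan [7]. The proof borrows from Hopf's classification of maps and from the study of discriminant complements [13].

We write $Jf$ for a Jacobian, $\mathbf 1$ for the vector of ones and $\mathbb S^k$ for the unit $k$-sphere. An index set used as a subscript selects components of $h$ or columns of $a$. Homology has integer coefficients.

Section 2 introduces the obstructions and states the main theorem, which is proved in Section 3. Section 4 treats contractions, affine constraints and the Slater condition, and Section 5 concludes.

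## 2 Obstructions for the Continuation Approach

The function $\Psi$ involves only the triple $(F,h,a)$. Conversely, every continuously differentiable triple arises from
$$g(y,x)=h(x)+a(x)^\top(y-x).$$
Two functions $g$ with the same $(h,a)$ are joined by a line segment along which convexity and $\Psi$ are preserved. We may therefore describe families by their triples. Continuations can be reversed and, after reparametrization, concatenated.

By compactness and LICQ there is $\kappa>0$ with $\|a(x)\lambda\|\ge\kappa\|\lambda\|$ whenever $x\in X$ and $0\le\lambda\perp h(x)$. Hence $\Psi$ has a compact zero set, and the Brouwer degree defines the *degree* of the problem,
$$\delta:=(-1)^m\deg(\Psi,\mathbb R^{n+m},0).$$
A linear homotopy shows that $\delta$ does not depend on $F$. If the only solution $\bar x$ is strictly feasible and regular, then $J\Psi$ is block triangular there, and
$$\delta=\operatorname{sign}\det JF(\bar x).\tag{3}$$

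A *vertex* is a point of $X$ with $n$ active constraints. An *oriented set* $I$ is an ordered list of $n$ distinct constraint indices, taken up to even permutations. Its *vertex number* is
$$\nu(I):=\deg(h_I,\Omega_I,0),\qquad\Omega_I:=\{x\mid\det a_I(x)>0,\ h_j(x)<0\ \ \forall j\notin I\}.$$
The zero set of $h_I$ in $\Omega_I$ is compact, because at a limit point LICQ excludes both a vanishing determinant and a further active constraint.

Near a vertex $\bar x$ with active set $I$, the equation $g_I(y,x)=0$ defines a differentiable function $y=v(x)$, and
$$Jh_I(\bar x)=a_I(\bar x)^\top\big(\mathrm{Id}-Jv(\bar x)\big).\tag{4}$$
If this matrix is nonsingular, $\bar x$ contributes $\operatorname{sign}\det(\mathrm{Id}-Jv(\bar x))$ to exactly one vertex number.

**Proposition 1** *The numbers $\delta$ and $\nu(I)$ are constant along admissible families. For an admissible VI with $X\ne\emptyset$ we have $\delta=1$, and $\nu(I)$ is the number of vertices with active set $I$ and $\det a_I>0$.*

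*Proof* Both compactness arguments remain valid with $t$ as a further variable, so homotopy invariance of the degree applies. For a VI, the function $v$ in (4) is constant. Moreover, LICQ yields a strictly feasible point $x^0$, and (3) applied to $F(x)=x-x^0$ gives $\delta=1$. □

In Example 1 the upper constraints have $a_k=(2k,1)^\top$ and $\nabla h_k=(-2k,1)^\top$. The six vertices between them contribute $-1$ each, and the other four contribute $+1$ each. Thus $\sum_I\nu(I)=-2$.

This sum is the same for every admissible description of $K$, with any number of constraints. Indeed, by LICQ the vertices are the points $x\in K(x)$ at which $K(x)$ has a full-dimensional normal cone. Likewise, $v(x)$ is the only point of $K(x)$ near the given vertex with such a cone. Hence the contributions in (4) depend only on $K$, and Proposition 1 proves the claim of Example 1.

We can now state our main result.

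**Theorem 2** *Consider an admissible QVI with exactly one solution, and let this solution be regular. The QVI is reachable if and only if $\delta=1$ and some admissible VI with nonempty feasible set has the same vertex numbers. In that case QVI(0) can be chosen with $F(x)=x$. Moreover:*

(a) *For $n\ge4$, it is reachable if and only if $\delta=1$ and $\nu(I)\ge0$ for all $I$.*

(b) *For $n=2$, it is reachable if and only if the conditions in (a) hold and the arcs $(i,j)$ with $\nu(i,j)>0$ form a connected, possibly empty, digraph.*

(c) *For $n=2$ and $n=3$, the conditions in (a) are not sufficient.*

## 3 Construction of Continuations

We first reduce reachability to an equation in a homotopy group. Then we construct a VI that solves this equation.

By [4, Section 3], every element of $\partial\Psi$ at a KKT point has the form
$$\begin{pmatrix}J_x(F+a\lambda)&a\\-D'Jh&D''\end{pmatrix},\tag{5}$$
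where $D',D''$ are diagonal and $(D''_{ii},D'_{ii})\in\partial\phi(\lambda_i,-h_i)$. These pairs are nonpositive and nonzero. We have $D'_{ii}=0$ if $h_i<0$, and $D''_{ii}=0$ if $\lambda_i>0$.

Approaching the active multipliers from above shows that the matrix with $D''_{ii}=0$ for all active $i$ belongs to $\partial\Psi$. At a regular point the active $a_i$ are therefore linearly independent, and so are the active $\nabla h_i$. The active pairs $(\lambda_i,h_i)$ then vary independently, so $\partial\Psi$ consists of all matrices (5). Consequently, regularity persists at nearby KKT points under $C^1$-small changes of the triple.

**Lemma 1** *An admissible problem with a unique, regular solution has $\delta=\pm1$. If $\delta=1$, a continuation joins it to a problem in* normal form*: the only solution is $0$, and $(F,h,a)$ equals $(x,-\mathbf 1,0)$ near $0$ and $(0,\mathbf 1,0)$ outside some ball.*

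*Proof* Translate the solution to $0$, and let $1,\dots,k$ be the active indices. Replace $F$ by $F-t\varepsilon\sum_{i\le k}a_i$. For small $\varepsilon>0$ all KKT points are close to the original one and hence regular. By Theorem 1, $0$ remains the only solution. Its active multipliers are now positive.

Complete $a_1(x),\dots,a_k(x)$ by constant columns to a matrix $B(x)$ that is nonsingular near $0$, and put $f:=B^{-1}F$. On a small ball $U$ around $0$ we have $f_i<h_i$ for $i\le k$ and $h_j<0$ for $j>k$. The solutions in $U$ are the zeros of $R$, where
$$R_i:=\max\{f_i,h_i\}\quad(i\le k),\qquad R_i:=f_i\quad(k<i\le n).\tag{6}$$
At the KKT point, $J_x(F+a\lambda)=B\,Jf$. Eliminating the multipliers shows that (5) is nonsingular if and only if the vectors
$$\theta_i\nabla h_i+(1-\theta_i)\nabla f_i\quad(i\le k),\qquad\nabla f_i\quad(i>k)\tag{7}$$
are independent, where $\theta_i=D'_{ii}/(D'_{ii}+D''_{ii})$. At present all $\theta_i$ equal $1$, so $JR(0)$ is nonsingular.

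Take a smooth cut-off function $\rho$ with values in $[0,1]$, supported in $U$ and equal to $1$ near $0$. For $i\le k$, first deform $f_i$ to $f_i+t\rho(h_i-f_i)$. Then deform $h_i$ to $h_i-t\rho'$, where $\rho'$ is a second such function supported in $\{\rho=1\}$. Neither step changes $R$ or destroys LICQ.

During the first step the vectors (7) are the rows of $JR(0)$, since $\theta_i=1$ for $t<1$ and $\nabla f_i=\nabla h_i$ for $t=1$. During the second step, for $t>0$, the solution is strictly feasible and $JF(0)=B(0)JR(0)$. Both steps are thus continuations, and (3) gives $\delta=\pm1$.

Now let $\delta=1$, and take $\rho$ supported in the strictly feasible set. Choose a smooth path $Q(s)$ of nonsingular matrices from $\mathrm{Id}$ to $JF(0)^{-1}$, and deform $F$ to $Q(t\rho)F$. Afterwards $\langle F(x),x\rangle>0$ for small $x\ne0$, so we can interpolate linearly to $(x,-\mathbf 1,0)$ near $0$. Finally, interpolate to $(0,\mathbf 1,0)$ outside a ball containing $X$. This creates no feasible points. □

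Let $\Sigma$ be the set of pairs $(u,a)\in\mathbb R^m\times\mathbb R^{n\times m}$ such that $u\le0$ and the columns $a_i$ with $u_i=0$ are dependent. Let $L$ be its complement. Then LICQ says that $(h,a)$ maps $\mathbb R^n$ into $L$.

For $1\le|S|\le n+1$, the *wall* $W_S\subseteq\Sigma$ consists of the pairs for which $u$ vanishes exactly on $S$ and the columns of $a_S$ are minimally dependent. It is a manifold of codimension $|S|+(n-|S|+1)=n+1$. The rest of the closed semialgebraic set $\Sigma$ has codimension at least $n+2$. Hence $L$ is $(n-1)$-connected, $\pi_n(L)=H_n(L)$, and base points can be ignored.

An admissible problem defines a *class* in $\pi_n(L)$ after $(h,a)$ is interpolated to $(\mathbf 1,0)$ near infinity. The class is constant along admissible families. Sums are represented by placing two such maps side by side, so $\delta$ and $\nu(I)$ are homomorphisms $\pi_n(L)\to\mathbb Z$.

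**Lemma 2** *Two admissible problems in normal form with the same class are joined by a continuation.*

*Proof* Put $M:=\mathbb R^n\times L$ and $N:=\dim M$, and define
$$Z:=\{(p,u,a)\in M\mid u\le0,\ p+a\lambda=0\text{ for some }0\le\lambda\perp u\},\qquad T:=M\setminus Z.$$
By LICQ, $Z$ is closed in $M$, and $\lambda$ is unique and continuous on $Z$. The substitution $w=u+\lambda$ identifies $Z$ with the open set
$$\{(w,a)\mid\text{the }a_i\text{ with }w_i\ge0\text{ are independent}\}\subseteq\mathbb R^{N-n}.$$
This set is contractible: move $w$ linearly to $-\mathbf 1$, and then $a$ to $0$. Duality for closed subsets of oriented manifolds [3, Section VIII.7] gives
$$H_k(M,T)\cong H_c^{N-k}(Z)\cong H_{k-n}(Z).\tag{8}$$
This group vanishes for $k\ne n$. For $k=n$ it is generated by a small disc transversal to $Z$.

Consider such a disc at any point of $Z$ with strict complementarity. We claim that its boundary is null-homotopic in $T$. Use (6) with $f=B^{-1}p$ and with $u$ in place of $h$. For the active indices, move $f_i$ linearly to $u_i$, and then move $u_i$ to $-1$. This leaves $R\ne0$ unchanged. Now $u<0$, and hence $p\ne0$. Move $a_1$ to $p$ and raise $u_1$ to $1$. At $u_1=0$ we remain in $T$, since $a_1\neq0$ and $p+\lambda_1p\ne0$. Finally, contract within the convex set $\{u_1>0\}$.

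By the claim and general position, $T$ is simply connected. The claim also shows that the map $H_n(M,T)\to H_{n-1}(T)$ is zero. The exact sequence of $(M,T)$, (8) and the Hurewicz theorem now imply that $T$ is $(n-1)$-connected and that $H_n(T)\to H_n(M)$ is injective.

The two triples agree outside a compact spherical shell $A$ around $0$ and near its boundary, and they map $A$ into $T$. Their difference is an $n$-cycle in $T$. It vanishes in $H_n(M)$ by hypothesis, and therefore in $H_n(T)$. For maps from $A$ into an $(n-1)$-connected space, this is the only obstruction to a homotopy relative to $\partial A$ [15, Chapter V].

Since $T$ is open, the homotopy can be chosen continuously differentiable and stationary near $\partial A$. It defines an admissible family whose only solution is the regular solution $0$. □

Next we relate the class to the vertex numbers. A *meridian* is the class of the boundary of a small $(n+1)$-disc transversal to a wall. Up to sign, it depends only on the connected component of the wall.

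A generic homotopy in $\mathbb R^m\times\mathbb R^{n\times m}$ between two maps $\mathbb S^n\to L$ meets $\Sigma$ in finitely many transversal wall points. The two classes differ by the sum of the corresponding meridians. In particular, meridians generate $\pi_n(L)$, and a generic map defined on $\mathbb S^{n+1}$ yields a relation among them.

Let $G$ be the subgroup generated by the meridians with $|S|\le n-1$. We regard oriented sets as oriented $(n-1)$-faces of the standard simplex in $\mathbb R^m$.

**Lemma 3** *For every class $c\in\pi_n(L)$, the simplicial chain $z:=\sum_I\nu(I)\,I$ is a cycle. If all vertex numbers of $c$ vanish, then $c\in G$.*

*Proof* Let $\Sigma'\subseteq\Sigma$ be the closed subset where at least $n$ components of $u$ vanish, and let $L'$ be its complement. Vertex numbers are still defined and homotopy invariant for maps $\mathbb S^n\to L'$. A generic null-homotopy in $L'$ meets only walls with $|S|<n$. Hence the kernel of $\pi_n(L)\to\pi_n(L')$ lies in $G$, and we may work in $\pi_n(L')$.

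For $|S|=n$, the conditions $u_S=0$, $u_j<0$ for $j\notin S$, and $\operatorname{rank}a_S=n-1$ define a connected manifold that is open in $\Sigma'$. It has one meridian $\mu_S$ up to sign, a sphere in the coordinates $(u_S,\det a_S)$. The two poles of this sphere are its only vertices. Both orientations of $S$ have the same vertex number $\pm1$, and so $z(\mu_S)=0$.

For $|S|=n+1$, a meridian is given by $u_S\in\mathbb S^n$, $u_j=-1$ for $j\notin S$, and constant $a$. On this sphere at most $n$ components of $u$ vanish. Changing $a$ therefore changes the class only by a combination of the classes $\mu$. So we may fix one matrix $a$ with all $n\times n$ minors nonzero, and we call the resulting meridians $\tau_S$. The vertices of $\tau_S$ are the points $u_S=-e_j$, whose local degrees alternate. Thus $z(\tau_S)=\pm\partial S$. Since the classes $\mu$ and $\tau$ generate $\pi_n(L')$, the first assertion follows.

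For $|S|=n+2$, the sphere $u_S\in\mathbb S^{n+1}$ with the same $a$ meets $\Sigma'$ exactly at the points $-e_j$. This gives $\sum_{j\in S}\pm\tau_{S\setminus\{j\}}=0$. Hence the classes $\mu$ and the $\tau_S$ with $1\in S$ already generate. The cycles $\partial S$ with $1\in S$ are independent, because the face $S\setminus\{1\}$ occurs in only one of them.

Write $c$ in these generators, and suppose its vertex numbers vanish. Then $z=0$ forces all coefficients of the $\tau_S$ to vanish. The individual vertex numbers then force those of the $\mu_S$ to vanish. □

We now build VIs. A *colouring* is a smooth map $\gamma:\mathbb S^{n-1}\to\mathbb R^m$ such that, at each $\xi$, the gradients $\nabla\gamma_i(\xi)$ with
$$i\in S(\xi):=\operatorname*{argmax}_l\gamma_l(\xi)$$
are affinely independent. Extend $\gamma$ to a smooth, compactly supported map on $\mathbb R^n$ that is constant along rays near the sphere, and put
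$$F(x):=x,\qquad g_i(y):=\|y\|^2-1+\varepsilon\gamma_i(y).\tag{9}$$
For small $\varepsilon>0$ the $g_i$ are strongly convex and $0$ is strictly feasible. The boundary point of $X$ in direction $\xi$ has active set $S(\xi)$. Its active gradients have a common nonzero radial part, so LICQ is exactly the affine independence required above. Thus (9) is an admissible VI with the unique, regular solution $0$. Its class $[\gamma]$ does not depend on small $\varepsilon$.

**Lemma 4** (a) *Every admissible VI with $X\ne\emptyset$ has the vertex numbers of a colouring.*

(b) *Let $n\ge4$. Any nonnegative integers $\nu(I)$ for which $z=\sum_I\nu(I)\,I$ is a cycle are the vertex numbers of a colouring.*

*Proof* (a) Translate a strictly feasible point to $0$. Let $\gamma_i$ be the Minkowski gauge of $\{g_i\le0\}$, restricted to the sphere. The boundary point $y$ of $X$ in direction $\xi$ has active set $S(\xi)$. For active $i$ the gauge is continuously differentiable near $\xi$, and its gradient $\gamma_i(\xi)\xi+\nabla\gamma_i(\xi)$ is a positive multiple of $\nabla g_i(y)$. So independence and orientations agree with those in (9). Approximate each $\gamma_i$ by a smooth function, uniformly everywhere and in $C^1$ near the set where it is maximal.

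(b) For each $I$ choose $\nu(I)$ closed discs in $\mathbb S^{n-1}$, all disjoint. Map each of them homeomorphically onto the face $I$ of the standard simplex, by a map that is an orientation-preserving diffeomorphism near the preimage of the barycentre.

The boundaries of the discs are mapped into the $(n-2)$-skeleton $Y$. This space is $(n-3)$-connected, and it is simply connected because $n\ge4$. The only obstruction to extending the map over the rest of the sphere with values in $Y$ is therefore $\pm\partial z\in H_{n-2}(Y)$ [15, Chapter V]. It vanishes by assumption.

We obtain a continuous $\gamma$ with $|S(\xi)|\ge n$ only at the preimages of the barycentres. Approximate it by a smooth map that is unchanged near these points. By Sard's theorem, adding a suitable small constant vector makes it a colouring. Each disc then contains exactly one vertex, with the prescribed orientation, and there are no others. □

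The remaining part of the class can be adjusted without giving up convexity.

**Lemma 5** *Let $\gamma$ be a colouring, and let $c\in G$ satisfy $\delta(c)=0$. Then $[\gamma]+c$ is the class of a colouring.*

*Proof* Let $\beta_i$ be the class of the VI with $g_i(y)=\|y\|^2-1$ and $g_j=-1$ for $j\ne i$. Then $\delta(\beta_i)=1$. Up to a positive factor, $(h_i,a_i)=(\|x\|^2-1,2x)$ is the inverse stereographic projection, so $\beta_i$ is the meridian of $W_{\{i\}}$.

For $n=2$ the $\beta_i$ generate $G$. The family
$$h_i=\|x\|^2-1-t,\qquad h_j=\|x\|^2-2+t,\qquad a_i=x,\qquad a_j=(-x_2,x_1)^\top,$$
followed by a rotation of $a_j$, shows that $\beta_i=\beta_j$. Hence $c=0$. From now on let $n\ge3$.

*Step 1: generators.* For $|S|\le n-1$ and $\sigma\in\{\pm1\}^S$, the part of $W_S$ where the dependence has signs $\pm\sigma$ is connected. Denote its meridian by $\omega(\sigma)$. For $|S|\le n-2$ and a further index $j$ we claim that
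$$\pm\omega(\sigma)\pm\omega(\sigma,+1)\pm\omega(\sigma,-1)=0.\tag{10}$$
To see this, fix independent values for all but one of the $a_i$, $i\in S$. Let $V$ be their orthogonal complement, and fix a unit vector $a_j\in V$. Define the remaining column by $\sum_{i\in S}\sigma_ia_i=v\in V$. Let $(u_S,u_j,v)$ run through $\mathbb S^{n+1}$, with the other components of $u$ equal to $-1$. This sphere meets $\Sigma$ transversally, exactly at $(0,-1,0)$ and $(0,0,\pm a_j)$. This proves (10).

Let $\omega_{S,j}$ be the meridian with positive signs on $S$ and a negative sign at $j$, where $1\le|S|\le n-2$. Let $G_0$ be the group these generate. By (10), all meridians with only positive signs are congruent to $\pm\beta_1$ modulo $G_0$. Induction on the number of negative signs, again using (10), gives
$$G=G_0+\mathbb Z\beta_1.\tag{11}$$

*Step 2: a local move.* Suppose that $S=S(\xi^0)$ for some $\xi^0$, with $|S|\le n-2$, and let $j\notin S$. We show how to add either of $\pm\omega_{S,j}$ to $[\gamma]$.

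Let $\bar\gamma$ be the mean of the $\gamma_i$, $i\in S$, and put $\eta_i:=\gamma_i-\bar\gamma$ for $i\in S$. The vector $\eta$ has $|S|-1$ free components. Complete it by $\zeta\in\mathbb R^q$, where $q=n-|S|\ge2$, to a chart around $\xi^0$. Take the chart to be a product of balls in which only indices from $S$ are maximal.

Choose a Morse function $\psi(\zeta)$ with regular value $0$ such that $C:=\{\|\eta\|^2\le\psi(\zeta)\}$ is a compact subset of the chart. We can prescribe the Euler characteristic $\chi$ of $\{\psi\ge0\}$ to be $1$ or $-1$, using a ball or a thickened figure eight. With a cut-off function $\rho$ supported in the chart and equal to $1$ near $C$, replace $\gamma_j$ by
$$\gamma_j^s:=(1-\rho)\gamma_j+\rho\,\big(\bar\gamma+\psi(\zeta)-\|\eta\|^2-s\big),\qquad0\le s\le s_0,$$
where $s_0>\max\psi$. Within the chart, $j$ can be maximal only on $C$, and it is not maximal for $s=s_0$. Thus $[\gamma^{s_0}]=[\gamma]$.

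Affine independence can fail only if $j$ is maximal together with a set $S'\subseteq S$ and
$$d\psi-d\|\eta\|^2=\sum_{i\in S'}\theta_i\,d\eta_i,\qquad\sum_{i\in S'}\theta_i=1.$$
This implies $d\psi=0$. Evaluating on the radial vector $\eta$ gives $-2\|\eta\|^2=\max_i\eta_i\ge0$. Hence $\eta=0$, $S'=S$, $\theta_i=1/|S|$ and $s=\psi(\zeta)$. So $\gamma^0$ is a colouring. The family (9) meets $\Sigma$ once for each critical point with $\psi>0$, always in the wall component of $\omega_{S,j}$.

To find the signs of these crossings, use $r:=\|y\|^2-1+\varepsilon\bar\gamma$, $\eta$ and $\zeta$ as coordinates on $\mathbb R^n$. Then
$$g_i=r+\varepsilon\eta_i\ \ (i\in S),\qquad g_j=r+\varepsilon(\psi-\|\eta\|^2-s),\qquad a_j\equiv\varepsilon\sum_l\partial_l\psi\,\nabla\zeta_l\pmod{\operatorname{span}a_S}.$$
The wall is defined by the vanishing of $u_S$, $u_j$ and this residue. The $\nabla\zeta_l$ orient the quotient space continuously over the chart. At a crossing, the Jacobian of the defining equations with respect to $(r,\eta,s)$ and $\zeta$ is block diagonal. One block is constant and nonsingular, and the other is $\varepsilon\nabla^2\psi$. With a fixed orientation of the meridian, the Poincaré–Hopf theorem yields
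$$[\gamma^0]-[\gamma]=\sum_{\nabla\psi=0,\ \psi>0}\operatorname{sign}\det\nabla^2\psi\cdot\omega_{S,j}=(-1)^q\chi\,\omega_{S,j}.$$
Both signs are therefore available.

*Step 3: iteration.* After a move, $S\cup\{j\}$ occurs as an active set, at $\eta=0$ and $\psi=0$. By affine independence, all its nonempty subsets occur nearby. No previous active set is lost. Starting from any singleton that occurs, we can thus make every $S$ with $1\le|S|\le n-2$ occur, at the cost of changing the class by an element of $G_0$. After that all moves can be repeated freely.

Hence every class in $[\gamma]+G_0$ belongs to a colouring. By Proposition 1, $\delta$ vanishes on $G_0$. Now (11) and $\delta(c)=0$ give $c\in G_0$. □

*Proof of Theorem 2* Necessity of the general criterion, and of the conditions in (a), follows from Proposition 1.

Conversely, suppose that $\delta=1$ and that some colouring $\gamma$ has the given vertex numbers. By Lemma 3, the class of the QVI is $[\gamma]+c$ with $c\in G$, and $\delta(c)=0$. By Lemma 5 it is the class of a VI of the form (9). Lemmas 1 and 2 join the two problems by a continuation.

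Under the general criterion, Lemma 4(a) supplies $\gamma$. Under the conditions in (a), it is supplied by Lemmas 3 and 4(b).

For $n=2$, the number $\nu(i,j)$ of a colouring counts the counterclockwise transitions from the maximal index $i$ to $j$. These transitions form a closed walk, and every closed walk without loops arises in this way. By Lemma 3, the digraph with $\nu(i,j)$ arcs from $i$ to $j$ has equal in- and out-degrees. By Euler's theorem, one closed walk traverses all its arcs exactly once if and only if they form a connected digraph. This proves (b). Part (c) follows from the next example. □

*Example 2* Let $n\in\{2,3\}$, and let $d$ be the distance to the circle of radius $3$ around $0$ in the $(x_1,x_2)$-plane. Take a colouring $\gamma$ of $\{d=1\}$, defined and extended as for the sphere. Put $h_i=d^2-1+\varepsilon\gamma_i$ near the tube $\{d\le1\}$ and $h_i=\|x\|^2-i$ near the unit ball. Extend $h$ so that all other points are infeasible, and let $a=\nabla h$.

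Let $F(x)=x$ near the ball. Near the tube, let $F$ be the sum of $\nabla(d^2)$ and the rotation field $-x_2e_1+x_1e_2$. These two fields are orthogonal, so $F$ has no zero there. For small $\varepsilon$, both $F$ and the active $a_i$ have positive inner product with $\nabla(d^2)$ on the boundary of this component of $X$. Hence $0$ is the only solution. It is regular, $\delta=1$, and all vertex numbers are nonnegative because $a=\nabla h$.

For $n=2$, use the indices $1,2$ on one boundary circle and $3,4$ on the other. The digraph is disconnected, so the problem is not reachable.

For $n=3$, take the barycentric coordinates of the seven-vertex triangulation of the torus, smoothed as in Lemma 4(b). There is one vertex for each of the 14 triangles, and a VI with the same vertex numbers has the same property. In such a VI, the feasible points where $i$ and $j$ are both active form a compact one-dimensional manifold with exactly two boundary points. These points are therefore joined by an arc. The arcs embed the dual graph of the triangulation in $\partial X\cong\mathbb S^2$. This is impossible, since the dual graph is the nonplanar Heawood graph.

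## 4 Contractions, Affine Constraints and the Slater Condition

Examples 1 and 2 of [4] show that continuation can succeed where (2) fails. We obtain an inclusion in the other direction.

**Corollary 1** *Let $n\ge4$. An admissible QVI with a unique, regular solution that satisfies (2) with $\alpha<1$ is reachable.*

*Proof* At a vertex $\bar x$ with active set $I$, put $z=\bar x+\sum_{i\in I}a_i(\bar x)$. For $x$ near $\bar x$ we have $P_{K(x)}[z]=v(x)$. Thus $\|Jv(\bar x)\|\le\alpha$, and by (4) the vertex contributes $+1$.

There is a strictly feasible point $x^0$. Otherwise $h+t\mathbf 1$ would define an admissible family with empty feasible sets for $t>0$, which gives $\delta=0$ and contradicts Lemma 1. For the operator $x-x^0$, the solutions are the fixed points of the contraction $x\mapsto P_{K(x)}[x^0]$. So $x^0$ is the only one, and (3) gives $\delta=1$. Now apply Theorem 2(a). □

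Next consider affine constraints
$$g(y,x)=Ey+(A-E)x-b,\tag{12}$$
which include those of the generalized Nash equilibrium problems in [4, Section 4]. Here $A_I$ and $E_I$ denote row submatrices.

**Corollary 2** *Let $n\ge2$. An admissible QVI with constraints (12) and a unique, regular solution is reachable if and only if $\delta=1$ and $\det(A_IE_I^\top)>0$ for the active set $I$ of every vertex of the polytope $\{x\mid Ax\le b\}$.*

*Proof* By LICQ, at most $n$ constraints are active at any feasible point. Hence the polytope is simple and $Ay\le b$ describes an admissible VI. Each $I$ belongs to at most one vertex, which contributes $\operatorname{sign}\det(A_IE_I^\top)$. A negative sign excludes reachability by Proposition 1. If all signs are positive, the vertex numbers are those of this VI, and Theorem 2 applies. □

The family $g(y,tx+(1-t)c)$ proposed in [4] keeps $E$ fixed. The next example, modelled on nonregular triangulations [2], shows that this restriction matters even for arbitrarily weak coupling.

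*Example 3* Let $n=3$ and $F(x)=x$. For $s\in\{\pm1\}^3$, impose
$$\langle s,y\rangle\le b_s(x):=1+\varepsilon(s_2s_3x_1-s_1s_3x_2+s_1s_2x_3).$$
For small $\varepsilon>0$ the set $X$ is close to the octahedron, the only solution is $0$, and the norm inequality of [4, Theorem 4] holds. Define
$$\ell_k^\pm(b):=\sum_{s:\,s_k=\pm1}\frac{s_1s_2s_3}{s_k}\,b_s.$$
These functionals vanish on every vector $(\langle s,y\rangle)_s$. For $k=1,2,3$, their values at $b(x)$ are $4\varepsilon x_1$, $-4\varepsilon x_2$ and $4\varepsilon x_3$. Hence the four constraints with $s_k=\pm1$, which could all be active only near $\pm e_k$, never are. So LICQ holds, and the problem is reachable by Corollary 2.

At a vertex near $\pm e_k$ exactly one of these four constraints is inactive, and it determines the sign of $\ell_k^\pm$. A VI with the same $E$, constant right-hand side $b$ and the same vertex numbers would therefore satisfy
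$$\ell_1^+(b)>0>\ell_1^-(b),\qquad\ell_2^+(b)<0<\ell_2^-(b).$$
But $\ell_k^+(b)-\ell_k^-(b)=\sum_ss_1s_2s_3b_s$ does not depend on $k$. Thus no admissible family with fixed $E$ joins this problem to a VI.

Finally, we show how to remove the vertex obstruction. Replace Assumption 1(c) by

(c′) *For each $x\in X$, no nontrivial nonnegative combination of the active $a_i(x)$ vanishes.*

By convexity this is the Slater condition for $g(\cdot,x)$. It suffices for the definition and invariance of $\delta$, and for $\delta=1$ in Proposition 1.

**Theorem 3** *With (c′) in place of (c), Theorem 1 remains true. In this setting an admissible problem is reachable if and only if it has exactly one solution, this solution is regular, and $\delta=1$.*

*Proof* The first assertion follows as in [4]. Solutions still correspond to KKT points, and regularity implies LICQ at these points, so their multipliers are unique. The set of zeros $(x,\lambda,t)$ of $\Psi$ is compact. By Clarke's implicit function theorem [1], it is a finite covering of $[0,1]$. This proves the first assertion and, together with the invariance of $\delta$, the necessity in the second.

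For sufficiency, bring the problem into normal form. The proof of Lemma 1 applies, since it needs LICQ only at the solution. At $x\in X\setminus\{0\}$, no nontrivial nonnegative combination of $F(x)$ and the active $a_i(x)$ vanishes. This remains true while each $a_i$ moves linearly to $F$.

Next move each $h_i$ linearly to $\kappa\|x\|^2-1$. Choose $\kappa$ so large that $F=x$ and $h=-\mathbf 1$ on the ball $\kappa\|x\|^2\le1$. Then no point outside $X$ becomes feasible, and $0$ stays strictly feasible. Since $a_i=F\ne0$ on $X\setminus\{0\}$, condition (c′) holds and no new solution appears.

Finally, move $F$ linearly to $x$ and each $a_i$ to $2\kappa x$. On the feasible ball all these vectors remain positive multiples of $x$. We have reached a VI with the unique solution $0$. □

## 5 Conclusion

We characterized the QVIs that Dreves's continuation theorem can reach from a VI. For admissible problems with a unique, regular solution in dimension at least four, the criterion is degree one together with nonnegative vertex numbers. In dimensions two and three, connectivity and planarity give further obstructions. Replacing LICQ by the Slater condition leaves only the degree.

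The families in our sufficiency proofs are in general nonlinear, and their construction uses the solution. The results therefore describe the scope of the method and do not provide an algorithm. Example 3 shows that the scope is strictly smaller for families with a fixed constraint matrix.

## References

1. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
2. De Loera, J.A., Rambau, J., Santos, F.: Triangulations: Structures for Algorithms and Applications. Springer, Berlin (2010)
3. Dold, A.: Lectures on Algebraic Topology. Springer, Berlin (1972)
4. Dreves, A.: Uniqueness for quasi-variational inequalities. Set-Valued Var. Anal. **24**, 285–297 (2016)
5. Facchinei, F., Kanzow, C., Sagratella, S.: Solving quasi-variational inequalities via their KKT conditions. Math. Program. **144**, 369–412 (2014)
6. Guddat, J., Jongen, H.Th., Rückmann, J.: On stability and stationary points in nonlinear optimization. J. Austral. Math. Soc. Ser. B **28**, 36–56 (1986)
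7. Hattori, A., Masuda, M.: Theory of multi-fans. Osaka J. Math. **40**, 1–68 (2003)
8. Jiang, X., He, C., Hong, M., Zhang, S.: On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409 (2026)
9. Jongen, H.Th., Jonker, P., Twilt, F.: Critical sets in parametric optimization. Math. Program. **34**, 333–353 (1986)
10. Nesterov, Y., Scrimali, L.: Solving strongly monotone variational and quasi-variational inequalities. Discrete Contin. Dyn. Syst. **31**, 1383–1396 (2011)
11. Noor, M.A., Oettli, W.: On general nonlinear complementarity problems and quasi-equilibria. Le Matematiche **49**, 313–331 (1994)
12. Simsek, A., Ozdaglar, A., Acemoglu, D.: Generalized Poincaré–Hopf theorem for compact nonsmooth regions. Math. Oper. Res. **32**, 193–214 (2007)
13. Vassiliev, V.A.: Complements of Discriminants of Smooth Maps: Topology and Applications. American Mathematical Society, Providence (1992)
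14. Wachsmuth, G.: Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control. arXiv:1909.02934 (2019)
15. Whitehead, G.W.: Elements of Homotopy Theory. Springer, New York (1978)
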